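# The Recoverable Robust Two-Level Network Design Problem with Bounded Inflation: An Approximation Scheme on Trees

Claude

*Autonomous unpublished manuscript*

In the recoverable robust two-level network design problem, each edge of a spanning tree can be upgraded to a primary technology either in advance, or at a higher cost once one of $K$ listed demand scenarios is revealed. The problem is NP-hard even on stars, but the known proof makes late upgrades unboundedly more expensive than early ones. We ask what changes when they are at most $\lambda$ times as expensive.

For tree networks we give a deterministic $(1+\varepsilon)$-approximation algorithm whose running time is $K^{O(\lambda/\varepsilon^2)}$ times a fixed polynomial in the input size. For fixed $\lambda$ this is a polynomial-time approximation scheme, with arbitrarily many scenarios and scenario-dependent costs. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to an absolute constant factor for every $\lambda\ge 2$ and all sufficiently small $\varepsilon$, even on stars with uniform costs. Unless P = NP, the scheme does not extend to networks of treewidth two.

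Key words: network design, recoverable robustness, approximation schemes, computational complexity

---

## 1. Introduction

The operator of a telecommunication or distribution network often has to decide which links to upgrade before knowing which customers will request a higher level of service. An early upgrade may turn out to be unnecessary, while a late one carries a surcharge. The surcharge varies between links and between scenarios, but there is little reason for it to grow with the size of the network.

Álvarez-Miranda et al. (2015) model this decision as the Recoverable Robust Two-Level Network Design (RRTLND) problem. Trees play a central role in their work, because the primal heuristic of their branch-and-cut algorithm repeatedly fixes a spanning tree and optimizes the upgrades on it. They prove that this subproblem is NP-hard. Their reduction uses a star with $n$ leaves on which a late upgrade costs $n/2$ times as much as an early one. In their experiments, this ratio is at most 7.

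We call the largest ratio of late to early upgrade cost the *inflation* of an instance. Our question is how well, and how quickly, the problem can be approximated when the inflation is bounded and the number of scenarios is not.

### 1.1 Our Contribution and Outline of the Paper

For trees with inflation at most $\lambda$, we give an approximation scheme whose exponent is $O(\lambda/\varepsilon^2)$ (Theorem 1). Under the Gap Exponential Time Hypothesis (Gap-ETH), we prove a matching lower bound in both parameters for $\lambda\ge2$ and small $\varepsilon$ (Theorem 2). The same construction shows that exact optimization remains strongly NP-hard for every fixed $\lambda\ge2$. Finally, we show that on graphs of treewidth two the problem is NP-hard to approximate within some constant, even with fixed uniform costs (Theorem 3).

In §1.2 we define the problem and review related work. The approximation scheme is developed in §2 and the lower bound in §3. Networks with cycles are considered in §4, and §5 concludes.

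### 1.2 The RRTLND Problem with Bounded Inflation

**The RRTLND Problem** The input is a connected graph $G=(V,E)$ with $n$ nodes, a root $v_0$, and sets $P^1,\dots,P^K\subseteq V$ containing $v_0$. By duplicating a scenario if necessary, we assume $K\ge2$. Edge $e$ has a secondary cost $b_e\ge0$, an early upgrade cost $u_e\ge0$, and a late upgrade cost $r^k_e\ge u_e$ in scenario $k$. All data are rational. For any weights $w$, we write $w(F)=\sum_{e\in F}w_e$.

A solution consists of a spanning tree and a set $S$ of its edges that are upgraded early. As in the formulations of Álvarez-Miranda et al. (2015), $S$ must be a *rooted subtree*: with each edge, it contains the path from that edge to $v_0$. Let $\mathcal P_k$ be the set of tree edges needed to connect $P^k$. The cost of the solution is the secondary cost of the spanning tree plus

$$f(S)=u(S)+\max_k\, r^k(\mathcal P_k\setminus S).$$

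The instance has *inflation at most* $\lambda\ge1$ if

$$u_e\le r_e^k\le\lambda u_e\qquad\text{for all } e,k. \tag{1}$$

If $G$ is a tree, the secondary cost is a nonnegative constant, so it suffices to approximate $f^*=\min_S f(S)$.

**Literature Review** On a tree, minimizing $f$ is a demand-robust covering problem. Dhamdhere et al. (2005) introduced this class and obtained a constant factor for Steiner trees in general graphs, with one inflation factor per scenario. Golovin et al. (2015) improved the guarantees for cuts and shortest paths. For our tree problem, rounding the natural Linear Programming (LP) relaxation at $1/2$ immediately gives a factor of 2.

Approximation schemes for min-max problems typically require a constant number of scenarios (see Aissi et al. (2009)). With unboundedly many scenarios and unrestricted costs, two-stage robust spanning trees are hard to approximate within a logarithmic factor (Kasperski and Zieliński (2011)). We know of no earlier approximation scheme for the RRTLND problem on trees with $K$ part of the input.

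The closest techniques come from the Closest String problem. On a star with $u_e=1$ and $r^k_e=2$ we have $f(S)=\max_k(|S\triangle\mathcal P_k|+|\mathcal P_k|)$, which is a shifted Hamming radius. Li et al. (2002) gave an approximation scheme for Closest String that guesses a few input strings and then uses enumeration or LP rounding. Ma and Sun (2009) reduced the exponent to $O(1/\varepsilon^2)$. Cygan et al. (2015) ruled out exponent $o(1/\varepsilon)$ under the Exponential Time Hypothesis.

Our algorithm borrows the idea of guessing a few scenarios from this line of work. It must also handle costs that depend on the scenario, and a rooted-subtree constraint that prevents edges from being rounded independently.

## 2. An Approximation Scheme for the RRTLND Problem on Trees

**Theorem 1.** *Let $\mathcal I$ be an instance of the RRTLND problem on a tree, with $K\ge2$ scenarios and inflation at most $\lambda$. For every $\varepsilon\in(0,1]$, a rooted subtree $S$ with $f(S)\le(1+\varepsilon)f^*$ can be computed deterministically in time $K^{O(\lambda/\varepsilon^2)}|\mathcal I|^{O(1)}$. The hidden constants are absolute.*

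The algorithm first guesses a few scenarios and uses them to sort the edges into *levels*. It then guesses a *core* of an optimal solution, below which that solution splits into small pieces. Finally, it chooses the pieces by an LP and rounds them independently. Higher levels are more expensive to search, but they matter less to each individual scenario, so their pieces can be larger. This trade-off keeps logarithmic factors out of the exponent.

### 2.1 Preprocessing

Round $\lambda$ up to a power of two. Let $\delta=2^{-p}$ be the largest power of two not exceeding $\varepsilon/116$, and set

$$L=\log_2(\lambda/\delta),\qquad \eta=\frac{\delta^2}{\lceil\ln K\rceil},\qquad m=\frac{\lambda}{\eta}.$$

Then $L\ge p$ and $2^{O(m)}=K^{O(\lambda/\varepsilon^2)}$.

**Scaling** Let $\omega=\max_k u(\mathcal P_k)$. By (1), $\omega\le f^*\le f(\emptyset)\le\lambda\omega$. If $\omega=0$, the empty set is optimal. Otherwise we try dividing all costs by $2^j\omega$ for $j=0,\dots,\log_2\lambda$. For one of these choices $1/2\le f^*\le1$, and we analyze that choice. Fix an optimal solution $S^*$, so that

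$$u(S^*)\le1,\qquad r^k(\mathcal P_k\setminus S^*)\le1\quad\text{for all }k. \tag{2}$$

**Levels** Put $A_{k,0}=\emptyset$, and for $1\le\ell\le L$ define

$$A_{k,\ell}=\{e\in\mathcal P_k: r^k_e\ge\lambda2^{-\ell}u_e\},\qquad \theta_\ell=\max\{2^{-\ell},\delta\}.$$

The sets $A_{k,\ell}$ increase with $\ell$, and $A_{k,L}=\mathcal P_k$. By definition, and by (1) when $\ell=1$,

$$r^k_e\le\lambda2^{1-\ell}u_e\qquad\text{for } e\in\mathcal P_k\setminus A_{k,\ell-1}. \tag{3}$$

Consider the following procedure, which depends on $S^*$. Start with $U=\emptyset$ and run phases $\ell=1,\dots,L$. In phase $\ell$, while some scenario $k$ satisfies

$$u\big((S^*\cap A_{k,\ell})\setminus U\big)>\theta_\ell/\lambda,$$

assign level $\ell$ to all edges of $A_{k,\ell}\setminus U$ and add them to $U$. Edges that are never added receive level $L+1$. We write $\ell(e)$ for the level of $e$. The sets $E_\ell$ and $E_{>\ell}$ contain the edges of level $\ell$ and of level greater than $\ell$, respectively.

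**Lemma 1.** *The levels satisfy*

$$u(S^*\cap A_{k,\ell}\cap E_{>\ell})\le\theta_\ell/\lambda\qquad\text{for all }k\text{ and }1\le\ell\le L, \tag{4}$$

$$\sum_{\ell=1}^L4^{-\ell}u(E_\ell)\le2. \tag{5}$$

*Without knowing $S^*$, one can list $K^{O(\lambda/\delta)}$ level assignments that satisfy (5) and include this one.*

*Proof.* Inequality (4) is the stopping condition of phase $\ell$. Suppose that a step of phase $\ell$ adds the set $F\subseteq A_{k,\ell}$. By (2),

$$u(F\setminus S^*)\le\frac{2^\ell}{\lambda}\,r^k(\mathcal P_k\setminus S^*)\le\frac{2^\ell}{\lambda}\le\frac{4^\ell\theta_\ell}{\lambda}\le4^\ell u(F\cap S^*).$$

Hence $4^{-\ell}u(F)\le2u(F\cap S^*)$. The added sets are disjoint, so summing over all steps gives (5).

Each step adds edges of $S^*$ whose early cost exceeds $\delta/\lambda$. There are therefore at most $\lambda/\delta$ steps. The assignment is determined by the sequence of chosen scenarios, with a separator after each phase. This is a word of length at most $\lambda/\delta+L\le2\lambda/\delta$ over $K+1$ symbols. We enumerate these words and discard the assignments that violate (5). □

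### 2.2 Enumerating the Core

Let $T_e$ consist of $e$ and all edges below it. The *children* of $e$ are the edges immediately below it. For $Q\subseteq E$, let $Q^\uparrow$ be the smallest rooted subtree containing $Q$. The next lemma uses a standard bottom-up partition of a tree.

**Lemma 2.** *Given edge weights $w\ge0$, one can compute in polynomial time a set $M\subseteq E$ with $|M|\le2w(E)$ and the following property. For every rooted subtree $S$ there is a set $Q\subseteq M\cap S$ such that $|Q|\le w(S)$, and $w(S\cap T_e)\le2$ for every $e\notin Q^\uparrow$.*

*Proof.* Process the edges from the leaves upward. Let $W_e$ be the union of $\{e\}$ and the sets $W_g$ of the unmarked children $g$ of $e$. Mark $e$ if $w(W_e)>1$. The sets $W_e$ of marked edges are disjoint, so at most $w(E)$ edges are marked.

Call $e$ *active* if $T_e$ contains a marked edge. Let $M$ consist of the marked edges and the edges with at least two active children. Under the child relation, the active edges form a forest whose leaves are marked. Hence $|M|\le2w(E)$.

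Given $S$, consider the edges $g\in M$ with $w(S\cap T_g)>1$. Let $Q$ consist of those that have no other such edge below them. They belong to $S$ and their sets $T_g$ are disjoint, so $|Q|\le w(S)$.

Let $e\notin Q^\uparrow$. Then every $g\in M\cap T_e$ satisfies $w(S\cap T_g)\le1$, which settles the case $e\in M$. If $e$ is not active, then $T_e=W_e$ has weight at most 1.

In the remaining case, follow the unique active child downward from $e$ until the first edge $g\in M$ is reached. The set $T_e\setminus T_g$ contains no marked edge. It is therefore contained in $W_e$ and has weight at most 1. Adding $w(S\cap T_g)\le1$ completes the proof. □

Define the *size* of an edge by $\nu_e=m\,u_e/\ell(e)^3$ if $\ell(e)\le L$, and $\nu_e=0$ otherwise.

**Lemma 3.** *Given a level assignment satisfying (5), one can list $2^{O(m)}$ rooted subtrees, one of which, $Z$, satisfies $Z\subseteq S^*$ and $\nu(S^*\cap T_e)\le4$ for every $e\notin Z$.*

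*Proof.* For each $\ell\le L$, apply Lemma 2 with weight $mu_e/\ell$ on $E_\ell$ and weight zero elsewhere. This gives a set $M_\ell$ with $|M_\ell|\le2m\,u(E_\ell)$. It also gives, for $S=S^*$, a subset $Q_\ell\subseteq M_\ell\cap S^*$.

Put $Z=(\bigcup_\ell Q_\ell)^\uparrow\subseteq S^*$. For $e\notin Z$ we have $m\,u(S^*\cap T_e\cap E_\ell)\le2\ell$ for each $\ell\le L$. Thus $\nu(S^*\cap T_e)\le\sum_\ell2/\ell^2\le4$.

Lemma 2 also gives $\sum_\ell\ell|Q_\ell|\le m\,u(S^*)\le m$. Every tuple of subsets of $M_1,\dots,M_L$ that obeys this bound has $4^m\prod_\ell4^{-\ell|Q_\ell|}\ge1$. By (5), the number of such tuples is therefore at most

$$4^m\prod_{\ell=1}^L(1+4^{-\ell})^{|M_\ell|}\le4^m\exp\Big(2m\sum_{\ell=1}^L4^{-\ell}u(E_\ell)\Big)\le4^m\exp(4m).$$

This family is closed under deleting elements, so backtracking lists it in polynomial time per tuple. □

### 2.3 An LP Model for the Remaining Edges

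Given the levels, partition each $\mathcal P_k$ into three sets:

$$\begin{aligned}
\mathcal P_k^1&=\{e\in\mathcal P_k: e\notin A_{k,\ell(e)-1}\},\\
\mathcal P_k^2&=\{e\in\mathcal P_k: e\in A_{k,\ell(e)-1},\ \ell(e)\le p\},\\
\mathcal P_k^3&=\{e\in\mathcal P_k: e\in A_{k,\ell(e)-1},\ \ell(e)>p\}.
\end{aligned}$$

All edges of $\mathcal P_k$ with level $L+1$ lie in $\mathcal P_k^3$. For edges of level at most $L$ we have $\lambda u_e=\eta\,\ell(e)^3\nu_e$. Also, $\ell^3\le4\cdot2^\ell$ for every positive integer $\ell$. Together with (3) and (1), these facts give

$$r^k_e\le8\eta\nu_e\qquad(e\in\mathcal P^1_k), \tag{6}$$

$$r^k_e\le\eta\,\ell(e)^3\nu_e\le(4\eta/\delta)\,\nu_e\qquad(e\in\mathcal P_k^2). \tag{7}$$

Thus a piece of bounded size saves little on $\mathcal P_k^1$. On the other two sets, we can bound the savings of the whole optimal solution.

**Lemma 4.** *For the levels constructed from $S^*$, every scenario $k$ satisfies*

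$$\sum_{e\in S^*\cap\mathcal P_k^2}\ell(e)^3r^k_e\le52,\qquad r^k(S^*\cap\mathcal P_k^3)\le2\delta.$$

*Proof.* Edges of $\mathcal P_k^2$ have levels between 2 and $p$. Those of level $\ell$ lie in $A_{k,\ell-1}\cap E_{>\ell-1}$. By (1) and (4), the first sum is at most

$$\sum_{\ell=2}^p\ell^3\theta_{\ell-1}\le2\sum_{\ell\ge1}\ell^32^{-\ell}=52.$$

For the second bound, fix $1\le i\le L$ and consider the edges of $S^*\cap\mathcal P_k^3$ in $A_{k,i}\setminus A_{k,i-1}$. Their levels exceed both $i$ and $p$. They therefore lie in $A_{k,j}\cap E_{>j}$, where $j=\max\{i,p\}\le L$. By (4), their total early cost is at most $\delta/\lambda$. By (3), their total late cost is at most $2^{1-i}\delta$. Summing over $i$ gives the bound. □

Fix a candidate core $Z$. Its *frontier* consists of the topmost edges of $E\setminus Z$. The sets $T_g$, for $g$ in the frontier, partition $E\setminus Z$.

A *configuration* for a frontier edge $g$ is a possibly empty set $H\subseteq T_g$ such that $Z\cup H$ is a rooted subtree and $\sum_{e\in H}\lfloor n\nu_e\rfloor\le4n$. Every configuration satisfies $\nu(H)\le5$.

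The model chooses a probability distribution over configurations for each frontier edge. For $e\in T_g$, let $x_e$ be the probability that the configuration for $g$ contains $e$. Set $x_e=1$ on $Z$. The model is

$$\begin{aligned}
\min\quad&\sum_{e\in E}u_ex_e+z&&&&\text{(C.1)}\\
\text{s.t.}\quad&\sum_{e\in\mathcal P_k}r^k_e(1-x_e)\le z\le1&&\forall k&&\text{(C.2)}\\
&\sum_{e\in\mathcal P^2_k\setminus Z}\ell(e)^3r^k_ex_e\le52&&\forall k&&\text{(C.3)}\\
&\sum_{e\in\mathcal P^3_k\setminus Z}r^k_ex_e\le2\delta&&\forall k.&&\text{(C.4)}
\end{aligned}$$

**Lemma 5.** *Model (C.1)–(C.4) can be solved in polynomial time, with distributions of polynomial support. For the levels constructed from $S^*$ and the core $Z$ of Lemma 3, it is feasible and has value at most $f^*$.*

*Proof.* We use the depth-first representation of tree knapsacks (cf. Johnson and Niemi (1983)). List $T_g$ in preorder as $e_1,\dots,e_t$. Form an acyclic network with nodes $(i,s)$, where $1\le i\le t+1$ and $0\le s\le4n$. For $i\le t$, node $(i,s)$ has the following outgoing arcs:

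- a *take* arc to $(i+1,s+\lfloor n\nu_{e_i}\rfloor)$, if this node exists;
- a *skip* arc to $(i+|T_{e_i}|,s)$.

The configurations correspond to the paths from $(1,0)$ to nodes with first coordinate $t+1$. We may therefore replace each distribution by a unit flow, with $x_{e_i}$ equal to the total flow on the take arcs of $e_i$. The resulting LP has polynomial size, and path decomposition recovers the distributions.

For the second statement, each $S^*\cap T_g$ is a configuration by Lemma 3. Choose it with probability one and set $z=\max_kr^k(\mathcal P_k\setminus S^*)$. This solution has value $f^*$, and it is feasible by (2) and Lemma 4. □

### 2.4 Rounding

**Lemma 6.** *From a feasible solution of (C.1)–(C.4) of value $v$, one can compute deterministically, in polynomial time, a rooted subtree $S$ with $f(S)\le v+58\delta$.*

*Proof.* First draw the configurations $H_g$ independently and put $S=Z\cup\bigcup_gH_g$. Then $\mathbb E\,u(S)=\sum_eu_ex_e$. Fix a scenario $k$ and define

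$$X_g=r^k(H_g\cap\mathcal P_k^1),\qquad Y_g=r^k(H_g\cap\mathcal P_k^2),\qquad \Gamma_k=\sum_g\big(\mathbb E[X_g+Y_g]-X_g-Y_g\big).$$

Ignoring any savings on $\mathcal P_k^3\setminus Z$, and using (C.2) and (C.4), we obtain

$$r^k(\mathcal P_k\setminus S)\le r^k(\mathcal P_k\setminus Z)-\sum_g(X_g+Y_g)\le z+2\delta+\Gamma_k. \tag{8}$$

**(i) Variance.** By (6), $X_g\le c_g:=\min\{40\eta,\ r^k(T_g\cap\mathcal P_k^1)\}$. Hence

$$\operatorname{Var}X_g\le\mathbb E[(c_g-X_g)^2]\le40\eta\,\mathbb E[c_g-X_g]\le40\eta\sum_{e\in T_g\cap\mathcal P_k^1}r^k_e(1-x_e).$$

By (C.2), these variances sum to at most $40\eta$.

For $Y_g$, the Cauchy–Schwarz inequality and (7) give

$$Y_g^2\le\Big(\sum_{e\in H_g\cap\mathcal P_k^2}\frac{r^k_e}{\ell(e)^3}\Big)\Big(\sum_{e\in H_g\cap\mathcal P_k^2}\ell(e)^3r^k_e\Big)\le5\eta\sum_{e\in H_g\cap\mathcal P_k^2}\ell(e)^3r^k_e.$$

By (C.3), $\sum_g\mathbb E[Y_g^2]\le260\eta$. It follows that

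$$\sum_g\operatorname{Var}(X_g+Y_g)\le2(40\eta+260\eta)=600\eta.$$

**(ii) Exponential moments.** Let $h=\delta/(40\eta)$. By (7), $Y_g\le20\eta/\delta$, so

$$0\le h(X_g+Y_g)\le\delta+\tfrac12\le1.$$

We have $\exp(\zeta)\le1+\zeta+\zeta^2$ for $|\zeta|\le1$. Applying this to each summand of $h\Gamma_k$ and using independence gives $\mathbb E\exp(h\Gamma_k)\le\exp(600\eta h^2)$. Therefore

$$\Psi:=\mathbb E\,u(S)+\frac1h\ln\sum_k\mathbb E\exp(h\Gamma_k)\le\sum_eu_ex_e+\frac{\ln K}{h}+600\eta h\le\sum_eu_ex_e+55\delta.$$

**(iii) Derandomization.** We use $\Psi$ as a pessimistic estimator (Raghavan (1988)). Fix the configurations one at a time. At each step, replace the expectations displayed in $\Psi$ by conditional expectations, keeping the random variables $\Gamma_k$ as originally defined. By concavity of the logarithm, some choice of the next configuration does not increase $\Psi$.

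The conditional exponential moments factor over the frontier edges, so $\Psi$ can be evaluated within $\delta/(2n)$ in polynomial time. Choosing the smallest computed value loses at most $\delta/n$ per step. After fewer than $n$ steps all configurations are fixed, and

$$u(S)+\max_k\Gamma_k\le\Psi\le\sum_eu_ex_e+56\delta.$$

Combining this with (8) proves the lemma. □

**Algorithm 1** Approximation Scheme

**Input:** A tree instance satisfying (1), and $\varepsilon\in(0,1]$.

1. For each scaling of §2.1, list the level assignments of Lemma 1.
2. For each assignment, list the cores of Lemma 3.
3. For each core, solve (C.1)–(C.4). If it is feasible, round it by Lemma 6.
4. Return the computed subtree with the smallest value of $f$ in the original costs.

*Proof of Theorem 1.* Every computed set is a rooted subtree. For the correct scaling, levels and core, Lemmas 5 and 6 give

$$f(S)\le f^*+58\delta\le(1+116\delta)f^*\le(1+\varepsilon)f^*.$$

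The number of LPs solved is $(1+\log_2\lambda)\,K^{O(\lambda/\delta)}\,2^{O(m)}=K^{O(\lambda/\varepsilon^2)}$. □

## 3. Complexity of the RRTLND Problem on Stars

We use Gap-ETH (Dinur (2016); Manurangsi and Raghavendra (2017)) in its bounded-occurrence form. This form follows from the usual one, for formulas with linearly many clauses, by the linear-size reduction of Papadimitriou and Yannakakis (1991). Each clause has one to three literals, on distinct variables.

**Gap-ETH.** *There are constants $\sigma,\gamma>0$ and a positive integer $d$ with the following property. Given a formula with $N_0$ variables, each occurring in at most $d$ clauses, no deterministic $O(2^{\sigma N_0})$-time algorithm distinguishes the case that it is satisfiable from the case that every assignment falsifies at least $\gamma N_0$ clauses.*

**Theorem 2.** *Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for every fixed rational $\lambda\ge2$ and every fixed $\varepsilon\in(0,\varepsilon_0]$, no deterministic algorithm computes a $(1+\varepsilon)$-approximate solution of the RRTLND problem in time $O\big((nK)^{c\lambda/\varepsilon^2}\big)$. This holds even on stars with $b_e=u_e=1$ and $r^k_e=\lambda$.*

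The reduction uses sign patterns to combine many small violations into one large violation. This idea appears in the discrepancy hardness result of Charikar et al. (2011). Patterns over blocks, together with padding, are also used by Cygan et al. (2015).

*Proof.* **(i) From clauses to equations.** Introduce two new slack variables for each clause. Let $N$ be the total number of variables, so that $N_0\le N\le(2d+1)N_0$. Let $\Lambda$ be the set of their $2N$ literals. Since $\lambda$ is fixed, we may assume $N\ge\lambda$.

An *equation* is a set $C\subseteq\Lambda$ with a target $t_C$. It requires $|S\cap C|=t_C$ of a set $S\subseteq\Lambda$. Each clause contributes two equations:

- The first consists of the literals of the clause and its two positive slack literals, with target 3.
- The second consists of the negations of these literals, with target $|C|-3$.

For each variable $x$, add copies of the *pair equation* $\{x,\bar x\}$, with target 1, until both literals lie in exactly $\Delta=d+1$ equations. At least one copy is added. In total there are at most $\Delta N$ equations, and their targets sum to $\Delta N$.

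For $S\subseteq\Lambda$, put $y_C=t_C-|S\cap C|$ and $w=N-|S|$. Then

$$\sum_Cy_C=\Delta w. \tag{9}$$

A satisfying assignment extends to the slack variables and gives a set $S$ with $y=0$ and $w=0$.

Conversely, given $S$, set $x$ to true if and only if $x\in S$. For every falsified clause, either its first equation or the pair equation of one of its variables fails. A failed equation accounts for at most $d$ clauses. Thus $y=0$ implies satisfiability. In the negative case of Gap-ETH, every $S$ satisfies

$$\|y\|_1\ge\gamma'N,\qquad\text{where }\gamma'=\frac{\gamma}{d(2d+1)}. \tag{10}$$

**(ii) Tests.** Let $s=\lceil N/\lambda\rceil$ and $\tau=4s$. Let $D$ be a positive integer, to be chosen below.

Each equation intersects fewer than $5\Delta$ others. Greedy coloring therefore splits the equations into at most $5\Delta$ classes of pairwise disjoint equations. Cut the classes into *groups* of at most $s$ equations, using at most $\Delta\lambda+5\Delta\le4\Delta\lambda$ groups. Separately, partition the variables into $\lfloor\lambda/2\rfloor\ge\lambda/4$ *parts*, each of size at most $4s$.

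The following sets of equations are called *tests*:

1. The empty set.
2. For each part, a set containing one pair equation for each of its variables.
3. For each group, arrange its equations in a fixed array with $\lceil s/D\rceil$ rows and $D$ columns, possibly leaving cells empty. Every choice of row signs $\alpha_i\in\{\pm1\}$ and column signs $\beta_j\in\{\pm1\}$ gives a test, consisting of the equations in the cells with $\alpha_i\beta_j=1$.

The equations of each test $I$ are pairwise disjoint, and $0\le\sum_{C\in I}(|C|-t_C)\le\tau$.

**(iii) The star.** The root is the center. There is one leaf for each literal, and there are $J=\lceil\lambda\rceil$ disjoint pools of $\tau$ further leaves. For each test $I$ and each pool, create a scenario containing the root, the literals of the equations in $I$, and $\tau-\sum_{C\in I}(|C|-t_C)$ leaves of that pool.

Identify leaves with their edges. Suppose that a solution upgrades the literal set $S$ early, and that its least upgraded pool has $t$ early upgrades. The scenario for $I$ and this pool needs at least $\tau+y(I)-t$ late upgrades. With $\mu=\max_Iy(I)$, the total upgrade cost is at least

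$$|S|+Jt+\lambda(\tau+\mu-t)\ge|S|+\lambda\tau+\lambda\mu.$$

The right-hand side is attained by upgrading no pool leaves early. The optimal total cost is therefore

$$V_0+\min_{S\subseteq\Lambda}\xi(S),\qquad\text{where }V_0=|E|+N+\lambda\tau,\quad\xi(S)=\lambda\mu-w.$$

Since $\lambda\tau\le8N$ and $|E|=2N+J\tau\le18N$, we have $V_0\le27N$. If the formula is satisfiable, then $\xi(S)=0$ for some $S$.

**(iv) The gap.** Fix $S$ and write $\xi=\xi(S)$. The empty test gives $\mu\ge0$, so $\xi\ge-w$. The values $y(I)$ of the tests of type 2 sum to $w$. If $w>0$, it follows that $\mu\ge2w/\lambda$, so $\xi\ge w$. Hence

$$|w|\le\xi,\qquad 0\le\lambda\mu=\xi+w\le2\xi. \tag{11}$$

Consider one group. Write its values $y_C$ as an array $(y_{ij})$, with zeros in the empty cells. For independent uniform signs $\beta_j$, the Khintchine inequality (Szarek (1976)) and the Cauchy–Schwarz inequality give

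$$\mathbb E\Big|\sum_j\beta_jy_{ij}\Big|\ge\frac1{\sqrt2}\Big(\sum_jy_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt{2D}}\sum_j|y_{ij}|.$$

Choose $\beta$ so that $\sum_i|\sum_j\beta_jy_{ij}|$ is at least its expectation. Choose each $\alpha_i$ so that $\alpha_i\sum_j\beta_jy_{ij}\ge0$. The resulting test shows that

$$2\mu\ge\sum_{i,j}(1+\alpha_i\beta_j)y_{ij}\ge\sum_{i,j}y_{ij}+\frac1{\sqrt{2D}}\sum_{i,j}|y_{ij}|.$$

Summing over all groups and using (9) and (11), we obtain

$$\frac{\|y\|_1}{\sqrt{2D}}\le8\Delta\lambda\mu-\Delta w\le17\Delta\xi.$$

By (10), the optimum in the negative case is at least $(1+c_1/\sqrt D)V_0$, where $c_1=\gamma'/(27\cdot17\sqrt2\,\Delta)$.

**(v) Running time.** For $\varepsilon\le c_1/2$, choose $D=\lfloor c_1^2/(2\varepsilon^2)\rfloor$. Then $D\ge c_1^2/(4\varepsilon^2)$ and $c_1/\sqrt D>\varepsilon$. A $(1+\varepsilon)$-approximate solution therefore distinguishes the two cases.

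For fixed $\lambda$ and $\varepsilon$, we have $n=O(N_0)$ and

$$K=O\big(2^{N/(\lambda D)}\big)=O\big(2^{c_2\varepsilon^2N_0/\lambda}\big),\qquad\text{where } c_2=4(2d+1)/c_1^2.$$

Set $c=\sigma/(2c_2)$ and $\varepsilon_0=\min\{c_1/2,\sqrt c\}$. These constants do not depend on $\lambda$ or $\varepsilon$, and $c\lambda/\varepsilon^2\ge1$. Constructing the instance and running the supposed algorithm would take time $2^{\sigma N_0/2}N_0^{O(1)}$. This contradicts Gap-ETH. □

The construction also gives a statement that does not need Gap-ETH.

**Proposition 1.** *For every fixed rational $\lambda\ge2$, the RRTLND problem is strongly NP-hard on stars with $b_e=u_e=1$ and $r^k_e=\lambda$.*

*Proof.* Reduce from bounded-occurrence 3-SAT as above, but replace the tests of type 3 by all single equations. The instance now has polynomial size, and (11) still holds, so $\xi\ge0$. If $\xi(S)=0$, then $w=\mu=0$. Every $y_C$ is then nonpositive, and (9) forces $y=0$. Hence the optimum equals $V_0$ exactly when the formula is satisfiable. □

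## 4. The RRTLND Problem on Graphs of Treewidth Two

Theorem 1 applies to any fixed spanning tree of a general network. In particular, it applies to the subproblem in the primal heuristic of Álvarez-Miranda et al. (2015). Once the spanning tree must also be chosen, bounded inflation is no longer sufficient.

**Theorem 3.** *Fix rationals $b\ge0$, $u>0$ and $\lambda\ge1$. On graphs of treewidth two with $b_e=b$, $u_e=u$ and $r_e^k=\lambda u$, it is NP-hard to approximate the RRTLND problem within any factor smaller than $1+u/(36b+11u)$.*

*Proof.* Take a formula with $N\ge6$ variables and three literals per clause. A *gadget* consists of two paths of $N$ edges that share only the root and end at nodes $A$ and $B$. It also has one node for each variable, adjacent to both $A$ and $B$. A *block* consists of three gadgets, and the graph has $J=\lceil\lambda\rceil$ blocks.

Each gadget is series-parallel, and different gadgets share only the root. The graph therefore has treewidth two. Every spanning tree has $9JN\le18\lambda N$ edges.

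In gadget $i$ of a block, let $P_i(x)$ consist of the node $x$ and the nodes of the path to $A$. Let $P_i(\bar x)$ consist of the node $x$ and the nodes of the path to $B$. Each block has two kinds of scenarios:

- For each clause $l_1\vee l_2\vee l_3$, the set $P_1(l_1)\cup P_2(l_2)\cup P_3(l_3)$.
- For each variable $x$ and ordered pair $i\ne j$, the set $P_i(x)\cup P_j(\bar x)$ together with both paths of the third gadget.

Suppose that the formula is satisfiable. Keep all the paths, and attach each variable node to $A$ if the variable is true and to $B$ otherwise. Make no early upgrades. A true literal needs $N+1$ edges and a false literal needs $2N+1$. Every scenario thus needs at most $5N+3\le5.5N$ edges. The total cost is at most $9JNb+5.5\lambda uN$.

Now suppose that the formula is unsatisfiable, and consider any solution. The tree path from the root to a variable node first traverses one of the two paths of its gadget completely. Call the variable true in that gadget if this is the path to $A$. If a literal $l$ is false in gadget $i$, the subtree connecting $P_i(l)$ contains the nodes of both paths. It therefore has at least $2N$ edges.

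In each block, either two gadgets disagree on a variable, or their common assignment falsifies a clause. In both cases some scenario needs at least $6N$ edges of that block. Let $t$ be the smallest number of early upgrades in any block. The total cost is at least

$$9JNb+uJt+\lambda u(6N-t)\ge9JNb+6\lambda uN.$$

The ratio between the two bounds is at least $1+0.5u/(18b+5.5u)=1+u/(36b+11u)$. □

## 5. Conclusions and Future Work

Bounding the inflation leaves the RRTLND problem on trees strongly NP-hard, but it allows an approximation scheme for any number of scenarios. Under Gap-ETH, the best possible exponent of such a scheme is $\Theta(\lambda/\varepsilon^2)$ for $\lambda\ge2$ and small $\varepsilon$. Unless P = NP, no scheme exists on graphs of treewidth two.

The constants in our exponent are large, and we make no claim about practical running times. Two questions remain open. The first is how the optimal exponent behaves as $\lambda$ approaches 1, where making no early upgrades is already a $\lambda$-approximation. The second is whether a scheme exists on cactus or outerplanar networks when the secondary costs are also within a constant factor of the upgrade costs.

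## References

H. Aissi, C. Bazgan, and D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197(2):427–438, 2009.

E. Álvarez-Miranda, I. Ljubić, S. Raghavan, and P. Toth. The recoverable robust two-level network design problem. *INFORMS Journal on Computing*, 27(1):1–19, 2015.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proceedings of SODA*, 2011.

M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Lower bounds for approximation schemes for Closest String. arXiv:1509.05809, 2015.

K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *Proceedings of FOCS*, 2005.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

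D. Golovin, V. Goyal, V. Polishchuk, R. Ravi, and M. Sysikaski. Improved approximations for two-stage min-cut and shortest path problems under uncertainty. *Mathematical Programming*, 149:167–194, 2015.

D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

A. Kasperski and P. Zieliński. On the approximability of robust spanning tree problems. *Theoretical Computer Science*, 412:365–374, 2011.

M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49(2):157–171, 2002.

B. Ma and X. Sun. More efficient algorithms for closest string and substring problems. *SIAM Journal on Computing*, 39(4):1432–1443, 2009.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

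C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.
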